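# Graph Recurrent Neural Networks Transfer Uniformly in Depth: Sharp Rates on Static and Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a graph recurrent neural network (GRNN) on an $m$-node graph reproduces its graphon limit. The transferability bound of Chen, NaderiAlizadeh, Ribeiro and Saeedi Bidokhti grows quadratically with the recurrence depth $T$. We replace $T$ by an effective depth determined by the activation, without assuming a contraction margin. We prove that (i) the new bound is optimal for every normalized Lipschitz activation, up to constants and the error of one step, and it characterizes the activations that transfer uniformly in $T$; (ii) for $\tanh$, the error on graphs sampled from an arbitrary graphon is $O(m^{-1/6})$ at every depth; (iii) for $\tanh$ on a Lipschitz graphon with regular labels and links redrawn every $\tau$ steps, the worst-case error has order $\min\{T/\sqrt m,\sqrt{T\tau/m},m^{-1/6},(\tau/m)^{1/4}\}$; and (iv) the upper bounds pass to the action distribution in total variation.

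**Index Terms:** graph recurrent neural networks, transferability, graphons, dynamic networks, decentralized decision making

## 1. Introduction

Decentralized policies for wireless networks are often trained on small graphs and then run on larger, changing ones. Chen et al. [1], [2] use a GRNN as the actor of such a policy. They compare its output $Y_m$ on a graph $\Xi_m$ with the output $Y$ on a graphon $W$. For scalar features, [1, Theorem 1] states that

$$\|Y-Y_m\|\le \tfrac{T(T+1)}2(\Theta_1+\Theta_3)\eta_1+T\Theta_2\eta_2. \tag{1}$$

Here $\eta_1$ bounds the inputs and $\eta_2$ bounds their sampling error. The factor $\Theta_1$ is $\|W-W_{\Xi_m}\|$ times the sum of a filter Lipschitz constant $\Omega$ and an inverse-eigengap term. Also, $\Theta_2\ge2$, and $\Theta_3$ is a filter design term. Three challenges remain. (i) *Depth:* the bound diverges as $T\to\infty$. (ii) *Random links:* with the $L^2$ distance between kernels, it does not vanish on Bernoulli graphs. For instance, the graphon $W\equiv1/2$ is at distance $1/2$ from every simple graph. (iii) *Dynamic topology:* one graph is used throughout the recurrence.

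On the first challenge, the GRNN stability bound of [3] is also quadratic in $T$. Depth-uniform estimates for recurrent and looped networks assume a contraction factor $\gamma<1$ and scale as $1/(1-\gamma)$ [7], [8]. At $\gamma=1$, Mayer [9] showed that networks with suitable activations, including $\tanh$, still forget their initial state. His distance-dependent contraction factor is the closest precursor of our slope deficit. That work concerns initial states rather than persistent graph errors. For particle systems, time-uniform limits are known on graphons under dissipativity [10], and at slower polynomial rates in mean-field models with degenerate convexity [11].

On the second challenge, feedforward networks are well studied [4]–[6]. We borrow eigengap-free filter estimates of the kind found in [5], and the comparison at sampled labels from [6]. On the third, stability under random link failures is studied in [12], [13], and time-uniform averaging for particles on fast networks in [14]. To our knowledge, these works neither characterize depth-uniform transferability nor determine its rate.

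The contributions of this paper are as follows.

1) We bound the transfer error for all activations, feature dimensions and time-varying graphons, and we prove a converse. The bound recovers (1) up to an absolute constant. It also gives a necessary and sufficient condition for removing $T$ altogether.

2) We show that link fluctuations average out along the nonlinear recurrence, under a mixing condition on the graph sequence.

3) We obtain matching upper and lower rates on sampled graphs, jointly in the size, the depth and the coherence time of the links.

## 2. System Model

A graphon is a symmetric measurable map $W:[0,1]^2\to[0,1]$. Its integral operator $T_W$ is compact and self-adjoint, with norm at most one. Signals are vector-valued functions on $[0,1]$. We write $\|\cdot\|$ for the $L^2$ norm of a signal and for the operator norm of an operator or matrix. A filter is a polynomial $h(\lambda)=\sum_kh_k\lambda^k$ with matrix taps, acting by $h(W)X=\sum_kh_kT_W^kX$.

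Given graphons $W_t$ and inputs $X_t$, the network starts from $Z_0=0$ and computes

$$U_t=b(W_t)X_t+c(W_t)Z_{t-1},\qquad Z_t=\rho_1(U_t),\qquad Y=\rho_2(d(W_T)Z_T). \tag{2}$$

Inputs, states and outputs have $F$, $H$ and $G$ features, and activations act entrywise. We use the standard hypotheses [3], [4] throughout.

**Assumption 1.** For $h\in\{b,c,d\}$ and $\lambda\in[-1,1]$, we have $\|h(\lambda)\|\le1$.

**Assumption 2.** The activations $\rho_1,\rho_2$ are $1$-Lipschitz and vanish at $0$.

Let $\Omega$ be a common Lipschitz constant of the filters on $[-1,1]$, and let $\Lambda=\max\{1,\max_h\sum_kk^2\|h_k\|\}$.

A subscript $m$ marks the same network run on graphons $W_{t,m}$ and inputs $X_{t,m}$. Suppose these are the step functions induced by adjacency matrices $\Xi_t$ and node signals on the cells $I_i=[\frac{i-1}m,\frac im)$. Then this network is the GRNN with shift $\Xi_t/m$. The setting of (1) is $W_t=W$ and $W_{t,m}=W_{\Xi_m}$. Define

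$$\eta_1=\max_t\|X_t\|,\qquad \eta_2=\max_t\|X_t-X_{t,m}\|,\qquad \delta=\max_{t,h}\|h(W_t)-h(W_{t,m})\|.$$

Lemma 1 in Appendix A gives

$$\delta\le\max_t\min\{\Omega\|W_t-W_{t,m}\|_{L^2},\ \Lambda\|T_{W_t}-T_{W_{t,m}}\|\}. \tag{3}$$

We consider two sampling models. Node $i$ has label $u_i$ and input $X_t(u_i)$. As in [2], loops are allowed.

*Independent labels.* The $u_i$ are i.i.d. uniform. For each $t$, given the labels, the entries $[\Xi_t]_{ij}$, $i\le j$, are independent Bernoulli$(W_t(u_i,u_j))$. The graphons, the signals and the dependence across time are otherwise arbitrary.

*Regular labels with coherence time $\tau\in\mathbb N$.* Here $u_i=(i-1)/m$ and $W_t=W$. The graphon and the inputs are $L$-Lipschitz in each variable. Links start as independent Bernoulli$(W(u_i,u_j))$ variables. In the *block* version, the whole graph is redrawn at times $\tau+1,2\tau+1,\dots$. In the *Markov* version, each link is redrawn independently with probability $1/\tau$ at each step. A static graph is the block version with $\tau\ge T$.

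## 3. Fundamental Analysis: Transferability

For $A,r>0$, define the *slope deficit* of the activation by

$$\kappa_A(r)=1-\sup\left\{\frac{|\rho_1(x)-\rho_1(y)|}{|x-y|}:\ |x-y|\ge r\max\Big\{1,\frac{|x|}A\Big\}\right\}.$$

It lies in $[0,1]$ and is nondecreasing in $r$. The *effective depth* at accuracy $r$ is $D_r=\min\{T,1/\kappa_A(r)\}$, with $1/0=\infty$. All our bounds are expressed through

$$\mathcal R_T(\Delta,\tau)=\inf_{r>0}\max\Big\{r,\ \Delta\sqrt{D_r\min\{D_r,\tau\}}\Big\},\qquad \mathcal R_T(\Delta)=\mathcal R_T(\Delta,\infty).$$

For $\tau\ge1$ we have $\Delta\le\mathcal R_T(\Delta,\tau)\le T\Delta$. Moreover, $\mathcal R_T(s\Delta,\tau)\le s\,\mathcal R_T(\Delta,\tau)$ for $s\ge1$.

Call $\rho_1$ *sigmoidal* if it is nonzero, odd, nondecreasing, and concave on $[0,\infty)$. Its steepest chord of a given length is then the centered one, and $\rho_1(x)/x$ is nonincreasing for $x>0$. Hence

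$$\kappa_A(r)\ge1-\frac{\rho_1(r/2)}{r/2},\quad\text{with equality if } r\le2A. \tag{4}$$

For $A\ge1$, this gives $\kappa_A(r)\asymp\min\{r^q,1\}$, with $q=2$ for $\tanh$ and $q=1$ for softsign. Balancing the terms in the definition then gives, for $\Delta\le1$,

$$\mathcal R_T(\Delta,\tau)\asymp\min\Big\{T\Delta,\ \sqrt{T\tau}\,\Delta,\ \Delta^{\frac1{q+1}},\ (\tau\Delta^2)^{\frac1{q+2}}\Big\}. \tag{5}$$

### 3.1. Transferability in GRNNs

**Theorem 1 (transferability in GRNNs).**

(a) Suppose $\|U_t\|\le A$ for all $t\le T$, and let $\Delta=\eta_2+\delta(\eta_1+A)$. Then

$$\|Y-Y_m\|\le(\sqrt{H+1}+3)\,\mathcal R_T(\Delta).$$

(b) Fix any $\rho_1$, $T$, $A>0$ and $\Delta>0$. Consider scalar networks with identity $\rho_2$ and inputs satisfying $\|U_t\|\le A$, $\eta_1\le2A$, $\delta=0$ and $\eta_2\le\Delta$. The supremum of $\|Y-Y_m\|$ over them is at least $\frac12(\mathcal R_T(\Delta)-\Delta)$.

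The bound has two components: the accuracy $r$, and the one-step error $\Delta$ accumulated over $D_r$ steps. The choice $A=T\eta_1$ is always valid. With it, (3) gives

$$\mathcal R_T(\Delta)\le T(T+1)\,\Omega\|W-W_{\Xi_m}\|_{L^2}\,\eta_1+T\eta_2.$$

This recovers (1) up to an absolute constant, without the eigengap and without $\Theta_3$. For $\tanh$ we may instead take $A=\eta_1+\sqrt H$. The error is then $O(\min\{T\Delta,\Delta^{1/3}\})$ for $\Delta\le1$, and $\Delta$ no longer grows with $T$.

Say that $\rho_1$ *transfers uniformly in depth* if the following holds for every $H$ and $\eta$. The supremum of $\|Y-Y_m\|$ over all depths, networks, graphons and inputs with $\eta_1\le\eta$ and $\delta+\eta_2\le\varepsilon$ tends to $0$ with $\varepsilon$.

**Corollary 1 (characterization).** The activation $\rho_1$ transfers uniformly in depth if and only if

$$\kappa_1(r)>0\quad\text{for every } r>0. \tag{6}$$

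In that case, for all graphons and all inputs of norm at most $\eta$, we have $\|U_t\|\le A_*:=\eta+\sqrt H+2\eta/\kappa_1(1)$ for every $t$.

Condition (6) holds for $\tanh$, $\arctan$, softsign and $\sin$. It fails for ReLU, hard $\tanh$ and centered softplus.

For ReLU, the quadratic order in (1) is attained. Take $b\equiv d\equiv1$, $c(\lambda)=\lambda$, unit inputs, and the constant graphons $1$ and $1-\varepsilon$. The error is $\binom T2\varepsilon+O(\varepsilon^2)$.

The gain bound in Assumption 1 is also needed. For $\tanh$ with $c\equiv\gamma>1$, any constant positive input eventually drives the state past the positive root of $z=\tanh(\gamma z)$, while the zero input leaves it at $0$.

### 3.2. Transferability on Dynamic Graphs

Now let the $W_{t,m}$ be random, each taking finitely many values. Let the $W_t$ be deterministic; the natural choice is $W_t=\mathbb EW_{t,m}$. Put $N_t=T_{W_{t,m}}-T_{W_t}$, and let $\mathcal F_s$ be generated by $W_{1,m},\dots,W_{s,m}$.

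**Theorem 2 (averaging of link fluctuations).** Let both networks receive the same deterministic inputs. Suppose that $\|U_t\|\le A$ for these inputs and every choice of graphons. Suppose also that, for some $\sigma>0$, $\tau\ge1$ and all $t\le T$,

$$\mathbb E\|N_t\|^2\le\sigma^2,\qquad \sum_{s=1}^t\Big(\mathbb E\big\|\mathbb E[N_t\mid\mathcal F_s]\big\|^2\Big)^{1/2}\le\tau\sigma. \tag{7}$$

Then, with $J=\Lambda(\eta_1+A)$,

$$\big(\mathbb E\|Y-Y_m\|^2\big)^{1/2}\le(\sqrt{H+1}+4)\,\mathcal R_T(J\sigma,\tau).$$

Theorem 2 applies to every activation. When the links decorrelate faster than the network forgets, the accumulation factor drops from $D_r$ to $\sqrt{\tau D_r}$.

**Theorem 3 (sharp rates on sampled graphs).** Assume (6), let the inputs be bounded by $\eta$, and take $A=A_*$. The bound on the inputs is in $L^2$ for (a) and pointwise for (b) and (c). The constant $C$ depends only on $\rho_1,H,\Lambda,\eta$ and $L$.

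(a) With independent labels, the GRNN output $y$ satisfies

$$\Big(\mathbb E\,\frac1m\sum_{i=1}^m|y_i-Y(u_i)|^2\Big)^{1/2}\le C\,\mathcal R_T(m^{-1/2}).$$

(b) With regular labels, in both the block and Markov versions,

$$\big(\mathbb E\|Y-Y_m\|^2\big)^{1/2}\le C\,\mathcal R_T(m^{-1/2},\tau).$$

(c) In the block version, with probability at least $1-2Te^{-m}$, the outputs at all depths $1,\dots,T$ simultaneously have error at most $C\,\mathcal R_\infty(m^{-1/2},\tau)$.

(d) Let $\rho_1$ be sigmoidal and $\eta=1$. For all $m,T,\tau$, there are a scalar network with $\Lambda=1$ and spatially constant inputs such that, in the block version with $W\equiv1/2$,

$$\big(\mathbb E\|Y-Y_m\|^2\big)^{1/2}\ge C^{-1}\,\mathcal R_T(m^{-1/2},\tau).$$

Labels play no role in (d), so the case $\tau=T$ shows that (a) is sharp as well. By (5), the worst-case errors over all depths have the following orders.

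| Activation | Static graph | Regular labels, redrawn every $\tau$ steps |
|---|---|---|
| $\tanh$ | $m^{-1/6}$ | $\min\{m^{-1/6},(\tau/m)^{1/4}\}$ |
| softsign | $m^{-1/4}$ | $\min\{m^{-1/4},(\tau/m)^{1/3}\}$ |

For $\tanh$, a changing topology therefore improves the rate exactly when $\tau=o(m^{1/3})$. These are worst-case rates over filters, and a fixed network with a contraction margin can do better. Requiring strict inequality in Assumption 1 does not change the rates, since for fixed $m$ and $T$ the error is continuous in the taps.

### 3.3. Transferability in the Action Distribution

The policy in [1] applies a softmax to the scores $y_i^\top\vartheta y_j$. Let $p_Y$ be the probability density on $[0,1]^2$ proportional to $\exp(Y(u)^\top\vartheta Y(v))$. The mass that $p_{Y_m}$ assigns to $I_i\times I_j$ is the softmax probability of the pair $(i,j)$.

**Corollary 2 (transferability in action distributions).** If $|\rho_2|\le1$, then

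$$d_{\rm TV}(p_Y,p_{Y_m})\le2\sqrt G\,\|\vartheta\|\,e^{2G\|\vartheta\|}\,\|Y-Y_m\|.$$

Thus Theorems 1(a), 2 and 3(b)–(c) also control the whole action distribution. Two graphs of different sizes are compared through the graphon by the triangle inequality.

## 4. Conclusion

The transfer error of a non-amplifying GRNN is governed by the slope deficit of its activation. We characterized when this error is uniform in depth and found its order on static and dynamic sampled graphs. The analysis covers dense graphs, and the averaging results assume inputs that do not react to the links. Sparse graphs and the closed-loop estimation error are not treated here.

## Appendix A. Two Lemmas

Throughout the appendices, we write $\rho=\rho_1$, $\kappa=\kappa_A(r)$, $\hat r=\sqrt{H+1}\,r$ and $E_t=Z_{t,m}-Z_t$. Note that $\|Z_t\|\le\|U_t\|$.

**Lemma 1.** Let $h\in\{b,c,d\}$, let $W,W'$ be graphons, and put $N=T_{W'}-T_W$. Then $\|h(W)\|\le1$ and

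$$\|h(W')-h(W)\|\le\min\{\Omega\|W-W'\|_{L^2},\ \Lambda\|N\|\}.$$

Moreover, the linear map $\dot h_W(N)=\sum_kh_k\sum_{j<k}T_W^jNT_W^{k-1-j}$ satisfies $\|\dot h_W(N)\|\le\Lambda\|N\|$ for every bounded $N$. For $N=T_{W'}-T_W$,

$$\|h(W')-h(W)-\dot h_W(N)\|\le\tfrac\Lambda2\|N\|^2.$$

*Proof.* The first claim follows from the spectral theorem. Take complete orthonormal eigenbases $(\varphi_i,\lambda_i)$ of $T_W$ and $(\varphi'_j,\lambda'_j)$ of $T_{W'}$. For finite sums $f=\sum f_i\varphi_i$ and $g=\sum g_j\varphi'_j$,

$$\langle f,(h(W)-h(W'))g\rangle=\sum_{i,j}f_i^\top\big(h(\lambda_i)-h(\lambda'_j)\big)g_j\,\langle\varphi_i,\varphi'_j\rangle.$$

Since $\sum_{i,j}(\lambda_i-\lambda'_j)^2\langle\varphi_i,\varphi'_j\rangle^2=\|W-W'\|_{L^2}^2$, Cauchy–Schwarz gives the bound involving $\Omega$.

Next, $T_{W'}^k-T_W^k=\sum_{j<k}T_{W'}^jNT_W^{k-1-j}$ has norm at most $k\|N\|$. Replacing $T_{W'}^j$ by $T_W^j$ changes this sum by at most $\binom k2\|N\|^2$. Summing over the taps proves the remaining claims. ∎

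**Lemma 2.** Let $U,U'$ be $\mathbb R^H$-valued $L^2$ functions on a probability space, with $\|U\|\le A$. Then

$$\|\rho(U')-\rho(U)\|^2\le(1-\kappa)\|U'-U\|^2+\kappa\hat r^2. \tag{8}$$

Furthermore, if $e_0=0$ and the nonnegative numbers $e_t$ satisfy $e_t^2\le(1-\kappa)(e_{t-1}+\Delta)^2+\kappa\hat r^2$, then

$$e_t\le\hat r+\Delta\min\{t,2/\kappa\}. \tag{9}$$

*Proof.* For all real $x,y$,

$$|\rho(x)-\rho(y)|^2\le(1-\kappa)|x-y|^2+\kappa r^2\max\{1,x^2/A^2\}. \tag{10}$$

If $|x-y|\ge r\max\{1,|x|/A\}$, this follows from the definition of $\kappa$. Otherwise the right side is at least $|x-y|^2$. Summing over the features and integrating gives (8).

For (9), suppose $e_{t-1}\le\hat r+a_{t-1}$ with $a_{t-1}\ge0$. The triangle inequality in $\mathbb R^2$ gives $e_t\le\hat r+\sqrt{1-\kappa}\,(a_{t-1}+\Delta)$. By induction, $e_t\le\hat r+\Delta\sum_{j=1}^t(1-\kappa)^{j/2}$. The sum is at most $\min\{t,2/\kappa\}$. ∎

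## Appendix B. Proofs of Theorem 1 and the Corollaries

*Theorem 1(a).* We have

$$U_{t,m}-U_t=c(W_{t,m})E_{t-1}+b(W_{t,m})(X_{t,m}-X_t)+R_t,$$

where

$$R_t=[b(W_{t,m})-b(W_t)]X_t+[c(W_{t,m})-c(W_t)]Z_{t-1}. \tag{11}$$

Hence $\|U_{t,m}-U_t\|\le\|E_{t-1}\|+\Delta$, and Lemma 2 gives $\|E_T\|\le\hat r+2\Delta D_r$. The readout satisfies $\|Y-Y_m\|\le\|E_T\|+\delta A$, and $\delta A\le\Delta D_r$. Taking the infimum over $r$ proves the claim.

*Theorem 1(b).* Fix $0<r<\mathcal R_T(\Delta/2)$. Then $r<\Delta D_r/2$, so $r/T<\Delta/2$ and $\kappa<\Delta/(2r)$. By the definition of $\kappa$, there are $x,y$ such that

$$\mu:=|y-x|/r\ge\max\{1,|x|/A\},\qquad |y-x|-|\rho(y)-\rho(x)|<\mu\Delta/2.$$

Choose $\varsigma\in\{\pm1\}$ with $\varsigma(\rho(y)-\rho(x))(y-x)\ge0$. The function $\phi(v)=v-\varsigma\rho(v)$ is nondecreasing, and $|\phi(y)-\phi(x)|<\mu\Delta/2$.

Take $b\equiv d\equiv1$ and $c\equiv\varsigma$, so that $\delta=0$. Let $I=[0,\mu^{-2}]$ and $x_t=x+(t/T)(y-x)$. Use the inputs $X_1=x\mathbf 1_I$, $X_{1,m}=x_1\mathbf 1_I$ and, for $t\ge2$,

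$$X_t=\phi(x)\mathbf 1_I,\qquad X_{t,m}=\big(x_t-x_{t-1}+\phi(x_{t-1})\big)\mathbf 1_I.$$

By induction, $U_t=x\mathbf 1_I$ and $U_{t,m}=x_t\mathbf 1_I$. Since $\|\mathbf 1_I\|=1/\mu$, we get $\|U_t\|\le A$ and $\eta_1\le2A$. Monotonicity of $\phi$ gives $\eta_2\le r/T+\Delta/2\le\Delta$. The output error is $|\rho(y)-\rho(x)|/\mu>r-\Delta/2$. Finally, let $r$ increase to $\mathcal R_T(\Delta/2)$, which is at least $\mathcal R_T(\Delta)/2$. ∎

*Corollary 1.* Suppose $\kappa_1(r_0)=0$. With $A=1$ we then have $\mathcal R_T(\Delta)\ge\min\{r_0,T\Delta\}$. By Theorem 1(b), the supremum of the error over all depths is at least $(r_0-\Delta)/2$, with $\eta_1\le2$ and $\delta+\eta_2\le\Delta$. It does not tend to $0$.

Conversely, assume (6). Apply (10) with $x=0$ and $A=r=1$ to get

$$\|Z_t\|^2\le(1-\kappa_1(1))(\|Z_{t-1}\|+\eta)^2+\kappa_1(1)H.$$

The argument for (9) gives $\|Z_t\|\le\sqrt H+2\eta/\kappa_1(1)$, and so $\|U_t\|\le A_*$. For $A=A_*\ge1$, the definition gives $\kappa_A(r)\ge\kappa_1(r/A)>0$. Therefore $\sup_T\mathcal R_T(\Delta)\le\max\{r,\Delta/\kappa_A(r)\}$ for every $r$. Let $\Delta\to0$ and then $r\to0$, and apply Theorem 1(a). ∎

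*Corollary 2.* The scores $g(u,v)=Y(u)^\top\vartheta Y(v)$ and their counterparts $g_m$ are bounded by $G\|\vartheta\|$ in absolute value. They satisfy $\|g-g_m\|_{L^1}\le2\sqrt G\|\vartheta\|\|Y-Y_m\|$. Thus

$$d_{\rm TV}(p_Y,p_{Y_m})\le\frac{\|e^g-e^{g_m}\|_{L^1}}{\int e^g}\le e^{2G\|\vartheta\|}\|g-g_m\|_{L^1}.\qquad∎$$

## Appendix C. Proof of Theorem 2

*Step 1: an energy inequality.* The inputs agree, so $U_{t,m}-U_t=c(W_{t,m})E_{t-1}+R_t$, with $R_t$ as in (11). Define the deterministic linear maps

$$L_t(N)=\dot b_{W_t}(N)X_t+\dot c_{W_t}(N)Z_{t-1},\qquad Q_t(N)=c(W_t)^*L_t(N).$$

By Lemma 1,

$$\|Q_t(N)\|\le J\|N\|,\qquad \|R_t\|\le J\|N_t\|,\qquad \|R_t-L_t(N_t)\|\le\tfrac J2\|N_t\|^2.$$

Using $\|E_{t-1}\|\le2A$, $\Lambda\ge1$ and $\Lambda A\le J$, we obtain

$$\big|\langle c(W_{t,m})E_{t-1},R_t\rangle-\langle E_{t-1},Q_t(N_t)\rangle\big|\le2A\big(\Lambda J+\tfrac J2\big)\|N_t\|^2\le3J^2\|N_t\|^2.$$

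Expanding $\|U_{t,m}-U_t\|^2$ in (8) now gives

$$\|E_t\|^2\le(1-\kappa)\Big(\|E_{t-1}\|^2+2\langle E_{t-1},Q_t(N_t)\rangle+7J^2\|N_t\|^2\Big)+\kappa\hat r^2. \tag{12}$$

*Step 2: the cross term.* We use a hybrid argument. Let $Z^{(s)}$ be the state sequence that uses $W_{j,m}$ at times $j\le s$ and $W_j$ afterwards. It is $\mathcal F_s$-measurable.

The sequences $Z^{(s)}$ and $Z^{(s-1)}$ agree before time $s$ and differ by at most $J\|N_s\|$ at time $s$. After that they undergo the same nonexpansive updates. Hence

$$E_{t-1}=\sum_{s=1}^{t-1}V_s,\qquad V_s=Z^{(s)}_{t-1}-Z^{(s-1)}_{t-1},\qquad \|V_s\|\le J\|N_s\|. \tag{13}$$

Since $V_s$ is $\mathcal F_s$-measurable and $Q_t$ is linear, Cauchy–Schwarz and (7) give

$$\mathbb E\langle E_{t-1},Q_t(N_t)\rangle=\sum_{s<t}\mathbb E\big\langle V_s,Q_t(\mathbb E[N_t\mid\mathcal F_s])\big\rangle\le J^2\sigma^2\tau.$$

*Step 3: iteration.* Put $e_t^2=\mathbb E\|E_t\|^2$. Taking expectations in (12) gives

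$$e_t^2\le(1-\kappa)(e_{t-1}^2+9J^2\sigma^2\tau)+\kappa\hat r^2,$$

and therefore $e_T\le\hat r+3J\sigma\sqrt{\tau D_r}$.

Minkowski's inequality and (8) also give $e_t^2\le(1-\kappa)(e_{t-1}+J\sigma)^2+\kappa\hat r^2$. By (9), $e_T\le\hat r+2J\sigma D_r$.

The readout adds at most $\Lambda A\sigma\le J\sigma$. The root-mean-square error is thus at most $\hat r+4J\sigma\sqrt{D_r\min\{D_r,\tau\}}$ for every $r$. ∎

## Appendix D. Proof of Theorem 3(a)–(c)

*Part (a).* For random node signals, use the norm $\|f\|_*^2=\mathbb E\frac1m\sum_i|f_i|^2$. For a deterministic graphon signal $f$, write $\pi f=(f(u_i))_i$, so that $\|\pi f\|_*=\|f\|$. Let $S_t=\Xi_t/m$, which always has norm at most one. Then

$$(S_t\pi f-\pi T_{W_t}f)_i=\frac1m\sum_{j=1}^m\big([\Xi_t]_{ij}f(u_j)-T_{W_t}f(u_i)\big).$$

Given $u_i$, the terms with $j\ne i$ are independent and centered, with second moment at most $\|f\|^2$. The term $j=i$ has $L^2$ norm at most $2\|f\|$. Thus $\|S_t\pi f-\pi T_{W_t}f\|_*\le2\|f\|/\sqrt m$. The identity

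$$S_t^k\pi-\pi T_{W_t}^k=\sum_{j<k}S_t^{k-1-j}(S_t\pi-\pi T_{W_t})T_{W_t}^j$$

then yields $\|h(S_t)\pi f-\pi h(W_t)f\|_*\le2\Lambda\|f\|/\sqrt m$ for each filter $h$.

Let $z_t$ be the GRNN state and put $e_t=\|z_t-\pi Z_t\|_*$. Apply the last estimate to the deterministic signals $X_t$ and $Z_{t-1}$, and use $\|c(S_t)\|\le1$. The pre-activations then differ by at most $e_{t-1}+2\Lambda(\eta+A)/\sqrt m$. Lemma 2 applies in the norm $\|\cdot\|_*$, and the readout adds at most $2\Lambda A/\sqrt m$. This proves (a).

*Concentration.* For regular labels, let $M_t=\Xi_t-\mathbb E\Xi_t$. Hoeffding's lemma states that $\mathbb E e^{\sum w_i\xi_i}\le e^{|w|^2/8}$ for independent centered variables $\xi_i$, each ranging in an interval of length one.

Let $\ell$ be a linear functional with $|\ell(M)|\le\beta\|M\|$ on symmetric matrices. Its coefficients on the entries $i\le j$ satisfy $|w|^2\le2\beta^2$, because the Frobenius norm dominates the operator norm. Hence

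$$\mathbb Ee^{\ell(M_t)}\le e^{\beta^2/4}. \tag{14}$$

In particular, $\mathbb P(|x^\top M_tx|\ge s)\le2e^{-s^2}$ for unit vectors $x$. The sphere has a $1/4$-net of size at most $9^m$, and $\|M_t\|\le2\max|x^\top M_tx|$ over this net [15]. Consequently,

$$\mathbb P(\|M_t\|^2\ge12m+4v)\le e^{-v}\qquad(v\ge0). \tag{15}$$

Integrating this tail gives

$$\mathbb E\|M_t\|^2\le16m,\qquad \mathbb Ee^{a\|M_t\|^2}\le\frac{e^{12ma}}{1-4a}\le e^{20ma}\quad(0\le a\le\tfrac18). \tag{16}$$

*Part (b).* Introduce the intermediate network with graphon $\bar W=\mathbb EW_{t,m}$ and inputs $X_{t,m}$. We have $\|W-\bar W\|_\infty\le2L/m$ and $\eta_2\le L/m$, and all outputs have norm at most $A$. By Theorem 1, its output differs from $Y$ by at most

$$C\min\{\mathcal R_T(1/m),1\}\le C\,\mathcal R_T(m^{-1/2},\tau). \tag{17}$$

The inequality holds because $\min\{D_r/m,1\}\le\sqrt{D_r/m}$.

Now take the intermediate network as the reference in Theorem 2. Then $\|N_t\|=\|M_t\|/m$, so (16) allows $\sigma=4/\sqrt m$. In the block version, $\mathbb E[N_t\mid\mathcal F_s]$ equals $N_t$ when $s$ and $t$ share a block, and it vanishes for earlier $s$. In the Markov version, it equals $(1-1/\tau)^{t-s}N_s$. Condition (7) holds in both cases, and (b) follows.

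*Part (c).* By (17), it suffices to compare with the intermediate network. Choose $r$ attaining $\mathcal R_\infty(m^{-1/2},\tau)$ within a factor of two. By (15), with probability at least $1-Te^{-m}$, we have $\|N_t\|\le4/\sqrt m$ for all $t\le T$. On this event the readout adds $O(m^{-1/2})$. If $\kappa\tau>1$, then (9) gives $\|E_t\|\le\hat r+8J/(\kappa\sqrt m)$, which suffices.

Suppose instead that $\kappa\tau\le1$. Let $t_0$ be a multiple of $\tau$, and let $1\le j\le\tau$. Let $M$ and $N$ describe the graph of the next block, which is independent of $\mathcal F_{t_0}$. For $t_0<t\le t_0+j$, put $\bar E_{t-1}=Z^{(t_0)}_{t-1}-Z_{t-1}$. This signal is $\mathcal F_{t_0}$-measurable. By nonexpansiveness and (13),

$$\|\bar E_{t-1}\|\le\|E_{t_0}\|,\qquad \|E_{t-1}-\bar E_{t-1}\|\le(j-1)J\|N\|.$$

Substitute $\bar E_{t-1}$ in the cross term of (12) and iterate $j$ times. Using $2(j-1)+7\le7j$ and $1-\kappa j\le(1-\kappa)^j\le1-\kappa j/2$, we get

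$$\|E_{t_0+j}\|^2\le(1-\tfrac{\kappa j}2)\|E_{t_0}\|^2+\kappa j\hat r^2+\ell(M)+7v\|M\|^2,\qquad v=\frac{j^2J^2}{m^2}.$$

Here $\ell$ is an $\mathcal F_{t_0}$-measurable linear functional of norm at most $2\sqrt v\,\|E_{t_0}\|$.

Set $\theta=\kappa m^2/(112\tau J^2)$, so that $\theta v\le\kappa j/112\le1/112$. Cauchy–Schwarz, (14) and (16) give

$$\mathbb E\big[e^{\theta\ell(M)+7\theta v\|M\|^2}\mid\mathcal F_{t_0}\big]\le\exp\big(2\theta^2v\|E_{t_0}\|^2+140m\theta v\big).$$

With $p=\kappa j/4$, it follows that

$$\mathbb E\big[e^{\theta\|E_{t_0+j}\|^2}\mid\mathcal F_{t_0}\big]\le\exp\big((1-p)\theta\|E_{t_0}\|^2+p(4\theta\hat r^2+5m)\big).$$

Jensen's inequality and induction over the blocks yield $\log\mathbb Ee^{\theta\|E_t\|^2}\le4\theta\hat r^2+5m$ for every $t$. By Markov's inequality, with probability at least $1-e^{-m}$,

$$\|E_t\|^2\le4\hat r^2+\frac{672\,\tau J^2}{\kappa m}.$$

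A union bound over $t\le T$ completes the proof. ∎

## Appendix E. Proof of Theorem 3(d)

Take $b(\lambda)=(\lambda-\frac12)/2$, $c\equiv d\equiv1$, and identity $\rho_2$. Let the input equal $\alpha\in(0,1]$ during the last $n$ steps and $0$ before. On $W\equiv1/2$, the output is $Y=0$.

Number the last $n$ steps $1,\dots,n$. On the graph, each node $i$ evolves as

$$z_k=\rho(z_{k-1}+\xi_k),\qquad z_0=0,\qquad \xi_k=\frac\alpha{4m}\sum_{j=1}^m\varepsilon_{k,j},$$

where $\varepsilon_{k,j}=\pm1$ records whether the link $(i,j)$ is present. These signs are uniform, independent across $j$ and across blocks, and constant within a block. By symmetry, $\mathbb E\|Y-Y_m\|^2=\mathbb Ez_n^2$.

Put $r=\frac12\mathcal R_T(m^{-1/2},\tau)$. By the definition of $\mathcal R_T$,

$$r^2<D_r\min\{D_r,\tau\}/m. \tag{18}$$

*Case $D_r<20$.* Take $n=\alpha=1$. Since $|\xi_1|\le1/4$, concavity gives $|z_1|\ge4\rho(1/4)|\xi_1|$. Hence $(\mathbb Ez_1^2)^{1/2}\ge\rho(1/4)/\sqrt m\ge\rho(1/4)\,r/20$, and $\rho(1/4)>0$.

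*Case $D_r\ge20$.* Take $n=\lfloor D_r/20\rfloor\ge D_r/40$, so that $n\le T$ and $n\kappa\le1/20$. The blocks cut the window into at most $n/\tau+2$ pieces, of lengths $n_p$. By Cauchy–Schwarz, $\sum_pn_p^2\ge n\min\{n,\tau\}/3$.

Let $\Sigma_k=\xi_1+\dots+\xi_k$ and $s^2=\mathbb E\Sigma_n^2=\alpha^2\sum_pn_p^2/(16m)$. At $\alpha=1$, (18) gives $s^2\ge r^2/76800$. We may therefore choose $\alpha\le1$ so that $s=r/280$.

The variable $\Sigma_n$ is a Rademacher sum, so $\mathbb E\Sigma_n^4\le3s^4$. The Paley–Zygmund inequality gives $\mathbb P(|\Sigma_n|\ge s/2)\ge3/16$. The partial sums are affine within each piece, and the pieces are independent. Kolmogorov's inequality therefore gives $\mathbb P(\max_k|\Sigma_k|>4s)\le1/16$. Thus, with probability at least $1/8$,

$$|\Sigma_n|\ge s/2\qquad\text{and}\qquad\max_k|\Sigma_k|\le4s. \tag{19}$$

Let $\psi(x)=x-\rho(x)$. This function is odd and nondecreasing, and $\psi(x)/x$ is nondecreasing for $x>0$. Since $5s\le r/2$, (4) gives $\psi(5s)\le5s\kappa$. Hence $n\psi(5s)\le s/4$.

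The pre-activations $v_k=z_{k-1}+\xi_k$ satisfy $v_k=\Sigma_k-\sum_{j<k}\psi(v_j)$. On the event (19), induction gives $|v_k|\le5s$ for all $k$. Therefore

$$|z_n|=\Big|\Sigma_n-\sum_{j\le n}\psi(v_j)\Big|\ge s/4.$$

It follows that $\mathbb Ez_n^2\ge s^2/128$, which is a fixed multiple of $r^2$. ∎
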